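# A Local-to-Global Theorem for Self-Directed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study self-directed learning of relations among objects whose features are all hidden. Each instance tests a bounded number of objects by a semialgebraic predicate of bounded complexity, and the set of tests is arbitrary. The learner is randomized, and we count its expected mistakes on a target fixed in advance.

We show that this problem reduces to its local problems, in which all but a bounded number of objects are known. If every local problem can be learned with $k\ge1$ mistakes, then $N$ tests on $n$ objects can be learned with $O(kn\log\log N)$ mistakes. The factor $\log\log N$ cannot be removed in general.

For every fixed semialgebraic binary relation we obtain a sharper result. On the worst set of tests, the optimal number of mistakes is the sum over the objects of the worst-case cost of learning one object with the others known, up to an additive $O(\log\log n)$ per object.

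These bounds place no limit on computation. For sparse linear threshold tests we remove the factor $\log\log N$. When each pair of objects shares a bounded number of such tests, we obtain $O(n)$ mistakes in expected polynomial time.

## 1 Introduction

A self-directed learner labels a finite set of instances in an order of its own choosing and pays only for wrong predictions. The model was introduced by Goldman, Rivest, and Schapire [11] for learning relations. Goldman and Sloan [12] showed that monomials and boxes can be learned in it with one or two mistakes. They asked what accounts for such small bounds, and how the bounds compare with the VC-dimension. They also proposed a variation in which an adversary decides which instances are available.

Their algorithms sweep through the instances in an order dictated by known coordinates. In a relation among unfamiliar objects there are no such coordinates. The learner sees only the names of the objects, and the information needed to order the tests is part of what it must learn. For semialgebraic relations on $n$ objects, the best general bound we know of is the $O(n\log n)$ of the halving algorithm, which makes no use of the order.

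We prove that, for semialgebraic tests of bounded complexity, a randomized learner loses very little by not knowing the coordinates. For example, suppose that $n$ points and $n$ boxes in a fixed dimension are all hidden. Any list of questions of the form "is this point in that box?" can be answered with $O(n\log\log n)$ expected mistakes. An adversary who chooses the order can force $\Omega(n\log n)$.

Section 2 motivates the problem, Sections 3 and 4 give definitions, and Section 5 discusses earlier work. In Section 6 we prove the main theorem, which bounds the complexity of a class by that of its local problems. In Section 7 we use it to determine the complexity of every semialgebraic binary relation, in terms of its one-object problems, to within $O(\log\log n)$ per object. Section 8 treats sparse linear threshold tests, where the bound does not depend on the number of tests. Section 9 shows that two features of the main bound are necessary. Section 10 lists open problems.

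## 2 Motivation

### 2.1 Example: an allergist with an incomplete schedule

The allergist of [11, 12] must predict the reactions of $m$ patients to $n$ allergens. Goldman and Sloan suggest the case in which only some pairs may be tested [12, Section 10.3 of the symposium version].

Suppose that patient $i$ has a hidden feature vector $\alpha_i$, that allergen $j$ has a hidden feature vector $\beta_j$, and that the reaction is given by a known rule $R(\alpha_i,\beta_j)$. If the allergens were understood, each patient would be an ordinary concept learning problem. If the patients were understood, each allergen would be one. We ask how much more it costs to solve both problems at once.

One case has a direct solution. To learn any set of comparisons among $n$ distinct numbers, run a depth-first search. Predict that the current object exceeds each unvisited neighbor, and move to that neighbor after a mistake. Objects on the stack are known to be smaller, and each mistake visits a new object, so there are at most $n-1$ mistakes. (Depth-first search is used similarly in [4].) This argument depends on transitivity, and it breaks down when each comparison carries its own handicap.

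### 2.2 Why voting does not suffice

In the standard on-line model, one can run a learner for each guess at the hidden features and take a weighted vote. Here the learners would want to query different instances. Also, there may be $2^{\Theta(n\log n)}$ guesses, so even a successful vote would only recover the halving bound. Some hypothesis on how the unknowns interact is needed: Theorem 12 gives three unknowns that cost one mistake each but cost arbitrarily many together.

## 3 Preliminary Definitions

Let $X$ be a finite instance space and let $C\subseteq\{0,1\}^X$ be a concept class. We write $C|_K$ for the restriction of $C$ to $K\subseteq X$, and $\mathrm{VCD}(C)$ for its VC-dimension. We write $\lg$ for $\log_2$.

In each trial a *self-directed learner* selects a new instance, predicts its label, and is told the true label. The session ends when every instance has been labeled. The learner may toss coins, and the target is chosen before the coins are tossed. We let $\mathrm{RSDC}(C)$ be the minimum over learners of the maximum over targets in $C$ of the expected number of mistakes. It is at most the deterministic complexity $\mathrm{SDC}(C)$ of [12]. Running time is unrestricted unless we say otherwise.

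We take every learner to be defined even on labelings outside its class. If a subroutine selects an instance whose label is already known, we simulate the trial and count any error as a mistake. This can only overestimate the cost.

We use three standard facts.

* **Minimax.** $\mathrm{RSDC}(C)$ is the maximum, over prior distributions on $C$, of the least expected number of mistakes of a learner that knows the prior.
* **Sums.** Suppose that $X$ is the disjoint union of sets $X_i$ and that $C$ contains every combination of concepts from classes $C_i$ over $X_i$. Then $\mathrm{RSDC}(C)\ge\sum_i\mathrm{RSDC}(C_i)$. Indeed, under independent worst-case priors, the other parts give the learner only random bits for use on $X_i$.
* **Weighted halving** [16]. Give the labelings nonnegative weights of total at most 1, and predict by the weighted majority of the labelings that are still consistent. In any order, a target of weight $w$ causes at most $\lg(1/w)$ mistakes.

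## 4 Local Concept Classes

Let $V$ be a set of $n$ *objects*. Object $v$ has a hidden *type* $\theta_v\in\mathbf R^d$. Each instance $x\in X$ has a nonempty *support* $\sigma(x)\subseteq V$ of size at most $r$. Its label is a Boolean function of the signs of at most $d$ polynomials, of degree at most $d$, in the types of the objects in $\sigma(x)$. The support, the polynomials, and the Boolean function are known to the learner and may vary with $x$.

We call the class $C$ of all labelings that arise from some choice of types an **$(r,d)$-local class**. We assume $d\ge2$ and put $N=\max(|X|,4)$. Since $X$ is arbitrary, this definition covers the subset-based model of [12].

For $U\subseteq V$, and for disjoint $W,S\subseteq V$, define
$$X[U]=\{x:\sigma(x)\subseteq U\},\qquad X(W,S)=\{x:\sigma(x)\setminus S=W\}.$$
For fixed $S$, the nonempty sets $X(W,S)$ partition $X$. We call them *groups*, and we call $|W|$ the *level* of the group. Levels are at most $r$.

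Let $z$ be an assignment of types to $S$. The **local problem** $C(W,S,z)$ is the class of labelings of $X(W,S)$ obtained by fixing $z$ and letting the types of $W$ vary. Put
$$\ell(W)=\max_{S,z}\mathrm{RSDC}(C(W,S,z)),\qquad \ell(v)=\ell(\{v\}),\qquad \kappa=\max_{|W|\ge2}\ell(W).$$
Note that $\ell(\emptyset)=0$. The *view* of $z$ is the list of the classes $C(W,S,z)$, one for each group.

We need two results from real algebraic geometry.

First, $s$ polynomials of degree at most $D$ in $q\ge2$ variables divide $\mathbf R^q$ into at most $(50D\max(1,s/q))^q$ *cells*. A cell is a connected component of a set on which the signs are prescribed. See [19] and [17, Theorem 6.2.1].

The second is the projection step of cylindrical decomposition [2, Section 5.1]. Given $s$ polynomials of degree at most $D$ in $(z,y)\in\mathbf R^q\times\mathbf R$, there are $O(s^2D^3)$ polynomials in $z$, of degree at most $2D^2$, with the following property. If their signs are constant on a connected semialgebraic set $T$, then $T\times\mathbf R$ splits into connected semialgebraic sets, each projecting onto $T$, on which the given polynomials have constant signs.

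**Lemma 1** *There is a constant $a=a(r,d)\ge1$ such that, with $\Lambda=\lceil a\lg N\rceil$, every $(r,d)$-local class satisfies the following.*

1. $\mathrm{VCD}(C|_{X[U]})\le a|U|$ *for every* $U\subseteq V$.
2. *Every local problem has VC-dimension at most $a$ and has at most $2^\Lambda$ concepts. In particular, $\ell(W)\le\Lambda$.*
3. *For every $S$ there are at most $2^{\Lambda|S|}$ views.*

**Proof:** If $s$ instances of $X[U]$ are shattered, the cell bound gives
$$2^s\le(50d\max(1,s/|U|))^{d|U|}.$$
Hence $s/|U|$ is bounded in terms of $d$. Part 2 follows from the cell bound in at most $rd$ variables, together with halving.

For part 3 we may assume $S\ne\emptyset$. For each group $X(W,S)$, apply the projection step at most $rd$ times to eliminate the variables of $W$ from its polynomials. Over all groups, this yields $N^{O(1)}$ polynomials of bounded degree in the $d|S|$ variables of $z$. They have $N^{O(|S|)}$ cells.

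Let $T$ be one such cell. By repeated use of the projection property, $T\times\mathbf R^{d|W|}$ splits into sets that project onto $T$ and on which the labeling of $X(W,S)$ is constant. So $C(W,S,z)$ is the same for all $z\in T$, and each cell gives one view. ■

## 5 Previous Work

Goldman, Rivest, and Schapire [11] gave self-directed algorithms for binary relations with few distinct rows and for total orders, with all pairs available. Ben-David, Eiron, and Kushilevitz [6], Ben-David and Eiron [5], and Kuhlmann [15] showed that the VC-dimension does not bound the self-directed complexity, settling questions from [12].

Devulapalli and Hanneke [8] characterized the deterministic subset-based complexity by a game and evaluated it for several classes, including boxes. Diakonikolas, Kontonis, Tzamos, and Zarifis [9] learn halfspaces in $\mathbf R^n$ with $O(n\log\log N)$ mistakes on $N$ uniformly random unit vectors. On arbitrary sets they label 99% of the points with $\mathrm{poly}(n)$ mistakes. Our bounds concern arbitrary sets of local tests, all of which must be labeled. Sokolov et al. [21] study a different problem on graphs, that of predicting the labels of vertices.

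Several of our tools are borrowed. Counting sign patterns to bound the complexity of matrix prediction appears in Srebro, Alon, and Jaakkola [22]. Placing all objects relative to a small random sample is familiar from approximation algorithms [1]. Spreading the cost of a shared representation over many tasks is due to Baxter [3]. We also use the leave-one-out method of Haussler, Littlestone, and Warmuth [13], and the sampling lemma of Clarkson [7] as presented by Gärtner and Welzl [10]. Our contribution is the reduction to local problems, together with its consequences and limits.

## 6 The Local-to-Global Theorem

**Theorem 2** *Every $(r,d)$-local class $C$ on $n$ objects satisfies*
$$\mathrm{RSDC}(C)\le\sum_{v\in V}\ell(v)+O\big((\kappa+1)\,n\lg\lg N\big),$$
*where the constant depends only on $r$ and $d$.*

The learner draws a small random set $S$ of objects. There are few views of $S$, so the learner can act as if it knew the true view at a total extra cost of $O(n)$. It can then afford to treat every group of level 1 as a local problem. There are too many groups of higher level to do the same, but we show that all except $O(n\lg\lg N)$ of them can be guessed without a single error.

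### 6.1 Guessing a whole group

Fix a prior on $C$. For $G,K\subseteq X$, let $\mathrm{err}(G\mid K)$ be the probability that the most probable labeling of $G$, given the labels of $K$, is wrong somewhere. Enlarging $K$ cannot increase this quantity.

For singleton sets, the next lemma is the bound of [13]. Its proof uses the linear-algebraic proof of Sauer's lemma [20]. A dimension count of this kind is used for multiclass prediction by Pabbaraju [18].

**Lemma 3** *Let $\mathrm{VCD}(C)\le D$, and let $G_1,\dots,G_s\subseteq X$ be such that no instance lies in more than $b$ of them. Under every prior,*
$$\sum_i\mathrm{err}(G_i\mid X\setminus G_i)\le bD.$$

**Proof:** Let $C'\subseteq C$. The monomials $\prod_{x\in T}c(x)$, for $T\subseteq X$, span the real functions on $C'$. If $|T|>D$, then some labeling $y$ of $T$ does not occur in $C'$, so $\prod_{x\in T}(c(x)+y(x)-1)$ vanishes on $C'$. This expresses the monomial of $T$ through monomials of lower degree. Thus there is a basis of $|C'|$ monomials, each of degree at most $D$.

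The basis monomials that avoid $G_i$ are linearly independent functions of $c|_{X\setminus G_i}$. So there are at most $\big|C'|_{X\setminus G_i}\big|$ of them. Each basis monomial meets at most $bD$ of the sets $G_i$. Therefore
$$\sum_i\Big(|C'|-\big|C'|_{X\setminus G_i}\big|\Big)\le bD\,|C'|.$$

Let $\pi$ be the prior. Take $C'=\{c:\pi(c)>u\}$ and integrate over $u>0$. The integral of $|C'|$ is 1. The integral of $\big|C'|_{X\setminus G_i}\big|$ is the sum, over the labelings of $X\setminus G_i$, of the largest prior probability of an extension. This sum is $1-\mathrm{err}(G_i\mid X\setminus G_i)$. ■

We also need an inequality about random sets. Let $S$ and $U$ each contain every object independently with probability $p$. For any nonnegative function $e$, with $W$ ranging over sets of size $j$,
$$\mathbf E_S\sum_{W\cap S=\emptyset}e(W,S\cup W)\ \le\ p^{-j}\,\mathbf E_U\sum_{W\subseteq U}e(W,U).\tag{1}$$
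This holds because $\Pr[S=A]=((1-p)/p)^j\Pr[U=A\cup W]$ whenever $A\cap W=\emptyset$.

### 6.2 The algorithm

By minimax, we may assume that the learner knows a prior on $C$. The algorithm appears in Figure 1. A view *survives* if, for each group finished so far, its class for that group contains the observed labeling. The true view always survives.

> **Learn-local**
> 1. Put each object in $S$ independently with probability $p=\Lambda^{-3}$.
> 2. Give each group an independent uniform *time* in $[0,1]$. Order the groups by level, and within a level by time.
> 3. Finish each group $X(W,S)$ in turn, as follows.
>    * If $|W|\le1$, call Solve$(W)$.
>    * Otherwise *guess* its most probable labeling given the finished groups, and predict accordingly. At the first mistake, call Solve$(W)$.
>
> **Solve**$(W)$
> 1. Choose a surviving view uniformly at random. Run an optimal learner for its class on $X(W,S)$.
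> 2. If that learner makes $\Lambda^2$ mistakes, stop it and finish the group by weighted halving. The weight of a labeling is $2^{-\Lambda}$ times the fraction of surviving views whose class contains it.

Figure 1: The algorithm for a local class.

**Lemma 4** *Fix the target, the set $S$, and the times. The expected number of mistakes made within all calls to Solve is at most*
$$\sum_{\text{calls Solve}(W)}(\ell(W)+1)+3\Lambda^3|S|.$$

**Proof:** The guesses and the sets of surviving views depend only on the labels of finished groups. So they, and hence the set of calls, do not depend on the coins of Solve.

Consider a group $X(W,S)$. Let $\rho$ be the fraction of the currently surviving views that also survive this group. By Lemma 1 the weights in Solve sum to at most 1, and the true labeling has weight $2^{-\Lambda}\rho$. Halving therefore makes at most $\Lambda+\lg(1/\rho)$ mistakes.

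Suppose first that the chosen class contains the true labeling. Its learner makes at most $\ell(W)\le\Lambda$ expected mistakes. By Markov's inequality it is stopped with probability at most $1/\Lambda$. The expected cost in this case is at most $\ell(W)+1+\lg(1/\rho)$.

The other case has probability $1-\rho\le\lg(1/\rho)$ and costs at most $\Lambda^2+\Lambda+\lg(1/\rho)$. Altogether the call has expected cost at most
$$\ell(W)+1+3\Lambda^2\lg(1/\rho).$$
Since the true view survives, the product of $\rho$ over all groups is at least $2^{-\Lambda|S|}$. Summing proves the lemma. ■

**Lemma 5** *For $2\le j\le r$, the expected number of wrong guesses at level $j$ is at most $an\,(1+r\ln(2/p))$.*

**Proof:** Let $f(t)$ be the sum, over the groups of level $j$, of the probability that the group is guessed wrongly given that its time is $t$, averaged over $S$. The quantity to be bounded is $\int_0^1f(t)\,dt$. We bound $f$ in two ways.

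The first bound uses only the lower levels. For $W\subseteq U$ with $|W|=j$, put
$$G_W=\{x\in X[U]:W\subseteq\sigma(x)\},\qquad e(W,U)=\mathrm{err}(G_W\mid X[U]\setminus G_W).$$
An instance lies in at most $2^r$ of the sets $G_W$. Lemmas 1 and 3, applied to $C|_{X[U]}$, give $\sum_{W\subseteq U}e(W,U)\le2^ra|U|$.

When $U=S\cup W$ with $W\cap S=\emptyset$, the set $G_W$ is exactly $X(W,S)$. Every other instance of $X[U]$ has $\sigma(x)\setminus S\subsetneq W$, so it belongs to a lower level and is already labeled. The guess is thus wrong with probability at most $e(W,S\cup W)$. By (1),
$$f(t)\le p^{-j}\,2^ra\,pn\le an\,(2/p)^r.$$

The second bound uses only level $j$. Fix $S$, and let $Q$ be the collection of groups of this level with time less than $t$. These groups are disjoint, so Lemma 3 applied to their union gives
$$\sum_{G\in Q}\mathrm{err}\Big(G\ \Big|\ \bigcup(Q\setminus\{G\})\Big)\le an.$$
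Each group belongs to $Q$ with probability $t$, independently of the others. Moreover, $Q\setminus\{G\}$ is distributed as the collection of groups of this level that precede $G$ when $G$ has time $t$. Taking expectations gives $t\,f(t)\le an$.

Finally, $\int_0^1\min\{(2/p)^r,1/t\}\,dt=1+r\ln(2/p)$. ■

**Proof of Theorem 2:** We use the accounting of Lemma 4. Levels 0 and 1 contribute at most $1+\sum_v(\ell(v)+1)$. Each wrong guess contributes at most $\kappa+2$, including the mistake that exposes it. The term $3\Lambda^3|S|$ has expectation $3n$. By Lemma 5 the total is at most
$$\sum_v\ell(v)+4n+1+(\kappa+2)\,r\,an\big(1+r\ln(2\Lambda^3)\big).$$
This holds for every prior, and $\ln\Lambda=O(\lg\lg N)$. ■

The proof uses the geometry only through Lemma 1. It applies to any other kind of type for which the conclusions of that lemma hold.

## 7 Self-Directed Learning Complexity of Relations

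### 7.1 Binary relations

Fix a semialgebraic relation $R\subseteq\mathbf R^d\times\mathbf R^d$. There are $m$ rows with types $\alpha_i$ and $n$ columns with types $\beta_j$, and test $(i,j)$ has label $R(\alpha_i,\beta_j)$. We compare three quantities.

* $M_R(m,n)$ is the largest complexity of a set of tests when all types are hidden.
* $\mathrm{row}_R(n)$ is the largest complexity of learning one row against $n$ columns of known types.
* $\mathrm{col}_R(m)$ is the largest complexity of learning one column against $m$ rows of known types.

Complexity here means RSDC. The last two functions are nondecreasing, since repeating a known type does not change the complexity.

**Theorem 6** *For every semialgebraic relation $R$ and all $m,n\ge2$,*
$$M_R(m,n)=m\cdot\mathrm{row}_R(n)+n\cdot\mathrm{col}_R(m)\ \pm\ O\big((m+n)\lg\lg(m+n)\big),$$
*where the constant depends only on $R$.*

**Proof:** After enlarging $d$, the class is $(2,d)$-local. A group of level 2 is a single test, so $\kappa\le1$. Theorem 2 gives the upper bound.

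For the lower bound, let $L=\lg(m+n)$, $m'=\lceil m/L\rceil$, and $n'=\lceil n/L\rceil$. Fix the types of $n'$ columns so as to attain $\mathrm{row}_R(n')$, and those of $m'$ rows so as to attain $\mathrm{col}_R(m')$. Take the tests that join a fixed object to an object that is not fixed. Each object that is not fixed poses a separate problem, so
$$M_R(m,n)\ge(m-m')\,\mathrm{row}_R(n')+(n-n')\,\mathrm{col}_R(m').$$
Both one-object complexities are $O(L)$ by Lemma 1. The right side is therefore at least $m\cdot\mathrm{row}_R(n')+n\cdot\mathrm{col}_R(m')-O(m+n)$.

It remains to show that $\mathrm{row}_R(n)\le\mathrm{row}_R(n')+a\ln L$, and likewise for columns. Fix a prior on the row, and put the $n$ known columns in random order. Label the first $n'$ with an optimal learner for that set. Then predict the most probable label of each remaining column in turn. By symmetry and Lemma 3 for singletons, the $t$th column causes a mistake with probability at most $a/t$. These terms sum to at most $a\ln(n/n')\le a\ln L$. ■

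In particular, $M_R(n,n)=o(n\log n)$ if and only if both one-object problems have complexity $o(\log n)$. Whenever $\mathrm{row}_R(n)+\mathrm{col}_R(n)$ grows faster than $\log\log n$, the theorem determines $M_R(n,n)$ up to a factor $1+o(1)$.

### 7.2 Points and boxes

**Corollary 7** *Fix $d$. Any set of containment tests between $m$ hidden axis-parallel boxes and $n$ hidden points in $\mathbf R^d$ can be learned with $O((m+n)\lg\lg(m+n))$ expected mistakes.*

**Proof:** By Theorem 6 it suffices to bound the two one-object problems. To *sweep* a list is to predict its members negative, in order, until the first mistake.

A hidden box costs at most $2d$ mistakes against known points [8]. For each face, sweep the unlabeled points from the outside inward. Those that remain satisfy the inequality of that face.

Now consider a hidden point and known boxes. Fix a coordinate, and sweep the boxes by increasing width in that coordinate. A mistake gives an interval $I$ that contains the point's coordinate. Boxes whose intervals miss $I$ are negative, and we label them so. Every other remaining interval is at least as wide as $I$, so it contains an endpoint of $I$.

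Sweep the boxes whose intervals contain the left endpoint of $I$, by increasing right endpoint. Then sweep the others, by decreasing left endpoint. All boxes still unlabeled now contain the point in this coordinate. After treating every coordinate we have made at most $3d$ mistakes, and all remaining boxes are positive. ■

If an adversary chooses the order, it can fix the points on a line and make each box a separate binary search. This forces $\Omega(m\log n)$ expected mistakes.

### 7.3 Relations of higher arity

Let $R\subseteq(\mathbf R^d)^r$ be semialgebraic, and let the tests be $r$-tuples of distinct objects. Let $M_R(n)$ be the largest complexity of a set of tests on $n$ objects. Let $\ell_R(n)$ be the largest complexity of a local problem with $|S|\le n$, over all sets of tests.

**Theorem 8** *For every such $R$ and all $n\ge4$,*
$$\lfloor n/(2r)\rfloor\,\ell_R(\lfloor n/2\rfloor)\ \le\ M_R(n)\ \le\ O\big((\ell_R(n)+1)\,n\lg\lg n\big),$$
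*where the constant depends only on $R$.*

**Proof:** The upper bound is Theorem 2, since $|X|\le n^r$. For the lower bound, take a hardest local problem $C(W,S,z)$ with $|S|\le n/2$. Let $\lfloor n/(2r)\rfloor$ disjoint copies of $W$ share the set $S$ and the assignment $z$. Their complexities add. ■

As an example, consider betweenness on a line, where a test asks whether $\theta_v$ lies in the closed interval with endpoints $\theta_u$ and $\theta_w$.

* With one unknown, each test asks whether it lies in a known interval. After truncating unbounded intervals, the proof of Corollary 7 gives three mistakes.
* Two unknowns can be placed in a triple in six ways. For each placement, the known objects that give a positive test are those in an interval, which costs two mistakes.
* Three unknowns have at most six tests.

So any set of betweenness tests can be learned with $O(n\lg\lg n)$ expected mistakes.

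## 8 Sparse Linear Threshold Tests

Now let each type be a real number, so that $\theta\in\mathbf R^n$. Instance $x$ is positive if $\langle w_x,\theta\rangle\ge b_x$, where $w_x$ and $b_x$ are known. Its support is the set of nonzero coordinates of $w_x$, and has size between 1 and $r$. We call this an *$r$-sparse linear class*.

**Theorem 9** *Let $C$ be an $r$-sparse linear class in which every local problem can be learned with at most $k\ge1$ expected mistakes. Then*
$$\mathrm{RSDC}(C)=O(r^2\lg(r+1)\cdot kn).$$
*If $r$ is fixed, the data are rational, and one polynomial-time algorithm achieves the local bounds, then this bound is achieved in expected polynomial time.*

Convexity replaces both Lemma 3 and the counting of views. The next lemma is standard [7, 10]. Call the point of least norm in the intersection of a family of closed convex sets its *center*.

**Lemma 10** *Consider finitely many closed convex sets in $\mathbf R^q$ with a common point.*

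1. *There is a* basis *of at most $q$ of the sets such that every subfamily containing it has the same center as the whole family.*
2. *Give the sets independent uniform times in $[0,1]$, and let $t\le1/2$. In expectation, at most $q$ sets with time in $(t,2t]$ miss the center of the sets with time at most $t$.*

**Proof:** Let $z$ be the center of the family. If $z=0$, the empty basis works. Otherwise, add to the family the open ball of radius $\|z\|$ about the origin. The intersection becomes empty, so by Helly's theorem some subfamily of at most $q+1$ sets has empty intersection. This subfamily includes the ball, and its other members form a basis.

For part 2, let $u_K$ be the probability that the set $K$ misses the center of the *other* sets with time at most $t$. The expectation we want is $\sum_Kt\,u_K$. This is also the expected number of sets with time at most $t$ that miss the center of the other such sets. Every such set belongs to the basis of the sets with time at most $t$, so there are at most $q$ of them. ■

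**Proof of Theorem 9:** Say that $\theta$ *fits* a positive instance if $\langle w_x,\theta\rangle\ge b_x$, and a negative instance if $\langle w_x,\theta\rangle\le b_x-\gamma$. Since $C$ is finite, we can fix $\gamma>0$ so that every concept has a point that fits all its instances. For a labeled set $K$, let $\theta(K)$ be the point of least norm that fits $K$.

For a labeled group $X(W,S)$, let $P_W\subseteq\mathbf R^S$ be the set of assignments to $S$ that extend to a point fitting the group. It is a polyhedron, and the sets $P_W$ have a common point. If $z\in P_W$, then the true labeling of the group lies in $C(W,S,z)$.

Let $h=\lceil r\lg(2/p)\rceil$, and choose $p$ so that
$$3rp\,\big(1+r(h+1)\big)\le\tfrac12.\tag{2}$$
We may take $p$ to be a small constant times $r^{-4}$, which gives $h=O(r\lg(r+1))$. The learner calls Learn-linear$(V)$, shown in Figure 2.

> **Learn-linear**$(U)$, which labels $X[U]$ and does nothing if $U=\emptyset$
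> 1. Put each object of $U$ in $S$ independently with probability $p$. Call Learn-linear$(S)$.
> 2. For each level $j=1,\dots,r$, give the groups of level $j$ within $X[U]$ independent uniform times. Batch 0 holds the times up to $2^{-h}$. For $1\le i\le h$, batch $i$ holds the times in $(2^{i-1-h},2^{i-h}]$. Process the batches in order.
>    * In batch 0, predict each group $X(W,S)$ with $\theta(X[S\cup W]\setminus X(W,S))$. At the first mistake, *postpone* the group.
>    * In a later batch, let $K$ be the union of the earlier batches of this level, and let $z$ be the center of their sets $P_W$. Predict each group with $\theta(K)$. At the first mistake, run the learner for $C(W,S,z)$ on the group. If that learner makes $\lceil k/p\rceil$ mistakes, postpone the group.
>    * After each batch, call Learn-linear on the union of $S$ and the sets $W$ of the postponed groups.

Figure 2: The algorithm for a sparse linear class.

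The recursive call after a batch finishes all its postponed groups, so every label used by the algorithm is available when needed. Fix the target, and consider one call with $|U|=u$.

We begin with batch 0. For $W\subseteq U'\subseteq U$ with $|W|=j$, remove from $X[U']$ the instances whose supports contain $W$. Let $e(W,U')=1$ if the point of least norm fitting the rest mislabels a removed instance, and let $e(W,U')=0$ otherwise.

By Lemma 10, the constraints of $X[U']$ have a basis of at most $|U'|$ instances. If $e(W,U')=1$, the support of some basis instance contains $W$. Thus $\sum_We(W,U')\le2^r|U'|$. By (1), the rule of batch 0 would fail on at most $pu\,(2/p)^r$ groups of the level in expectation. Each group enters batch 0 independently with probability $2^{-h}\le(p/2)^r$. So this batch has at most $pu$ expected mistakes and at most $pu$ expected postponements.

Now consider a later batch. Lemma 10 in $\mathbf R^U$ shows that at most $u$ groups, in expectation, are mispredicted by $\theta(K)$ and start a local learner. Lemma 10 in $\mathbf R^S$ shows that at most $\mathbf E|S|=pu$ groups, in expectation, have $z\notin P_W$.

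A local run with $z\in P_W$ makes at most $k$ expected mistakes and is postponed with probability at most $p$. Any other run makes at most $2k/p$ mistakes. In expectation, the batch therefore has at most $u+ku+2ku\le4ku$ mistakes and at most $2pu$ postponements.

It follows that the call makes at most $4r(h+1)ku$ expected mistakes outside its recursive calls. It makes $1+r(h+1)$ recursive calls, each on at most $pu+2rpu\le3rpu$ objects in expectation. By (2), their expected total size is at most $u/2$.

Each call uses fresh coins, so the calls at depth $g$ have expected total size at most $n2^{-g}$. The recursion therefore ends with probability 1, has at most $2n$ nonempty calls in expectation, and makes at most $8r(h+1)kn$ expected mistakes.

For rational data, the usual bounds for linear inequalities supply a $\gamma$ of polynomial bit length. Each $\theta(K)$ is the solution of a convex quadratic program. So is each $z$, if we give every group its own copy of the variables of $W$. Such programs can be solved in polynomial time [14]. ■

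**Corollary 11** *Fix $r$. Let $C$ be an $r$-sparse linear class in which no two objects occur together in more than $\mu\ge1$ instances. Then $\mathrm{RSDC}(C)=O(n\lg(\mu+1))$. For rational data this is achieved in expected polynomial time.*

**Proof:** Consider a local problem with one unknown. As the unknown increases from $-\infty$, each label flips once. Query the instances from the last to flip to the first, predicting that they have not flipped. After one mistake, all remaining labels are known.

A local problem with two or more unknowns has at most $\mu$ instances and VC-dimension at most $r$. It thus has at most $(\mu+1)^r$ concepts. These can be listed by linear programming, and halving makes at most $r\lg(\mu+1)$ mistakes. Now apply Theorem 9. ■

For example, let $n$ players have hidden strengths, and let $u$ beat $v$ when $\theta_u-\theta_v\ge b_{uv}$ for a known handicap $b_{uv}$. If each pair meets at most once, any set of games can be predicted with $O(n)$ expected mistakes. When the graph of games is connected, a spanning tree is shattered, so this is $O(\mathrm{VCD}(C))$.

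## 9 Limits of the Theorem

We first show that it is not enough for each single object to be easy. Classes of bounded VC-dimension and unbounded self-directed complexity are known [5, 6]. We need one with a simple algebraic form and a lower bound against randomized learners.

**Theorem 12** *For every $h\ge1$ there is a $(3,3)$-local class with three objects and $3^h$ instances such that $\ell(v)\le1$ for each object, but $\mathrm{RSDC}(C)\ge2h/9$.*

**Proof:** Let $T=\{0,1,2\}^h$. For $u\in T$ and $i\in\{0,1,2\}$, let $u^{(i)}$ be the integer whose ternary digits are those of $u$, each increased by $i$ modulo 3. The three types form a point $c=(c_0,c_1,c_2)$. Instance $u$ has label $g_u(c)$, which is 1 if $c_i>u^{(i)}$ for at least two values of $i$. When two coordinates are fixed, each label is constant or is a threshold in the third. So one mistake suffices.

Choose $y\in T$ uniformly, and let $c$ be its *code* $(y^{(0)},y^{(1)},y^{(2)})$. Then $g_u(c)=1$ exactly when $y\ne u$ and, at the first position where they differ, the digit of $y$ is one more than that of $u$ modulo 3.

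We help the learner by revealing a growing prefix of $y$. Call a trial *live* if some digit is still hidden and the queried $u$ agrees with the revealed prefix. After a live trial, reveal $y$ through its first disagreement with $u$, or entirely if there is none. The labels of all other trials are determined by the prefix. Hence the hidden digits always remain uniform.

In a live trial each label has probability at least $1/3$, and at most $3/2$ digits are revealed in expectation. All $h$ digits are eventually revealed, since $u=y$ must be queried. So the expected number of live trials is at least $2h/3$, and the expected number of mistakes is at least $2h/9$. ■

Next we show that the factor $\lg\lg N$ is needed even when *all* local problems are easy.

**Theorem 13** *For all large $n$ there is a $(2,8)$-local class with $n$ objects and at most $n^2$ instances in which every local problem can be learned with two mistakes, but $\mathrm{RSDC}(C)=\Omega(n\lg\lg n)$.*

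**Proof:** Keep the notation of Theorem 12 and put $t=3^h$. A *cluster* has $t$ row objects and one column object for each $u\in T$. A *table* assigns an element of $T$ to each row. Number the tables $1,\dots,t^t$.

A row has a type $(c,w)\in\mathbf R^3\times\mathbf R$, and column $u$ has a type $z_u\in\mathbf R$. The test between them is positive if $w=z_u$ and $g_u(c)=1$.

We also add tests on single rows. Cut each coordinate of $c$ into the intervals $(-\infty,0],(0,1],\dots,(t-1,\infty)$. Cut the range of $w$ into the points $1,\dots,t^t$ and the open intervals they leave. This gives $(t+1)^3(2t^t+1)$ boxes, and every $g_u$ is constant on each box. A box is *legal* for row $v$ if its $w$ is the number of a table and its range of $c$ contains the code of that table's entry for $v$. For each row and each box that is not legal for it, we include the test of whether the row's type lies in the box.

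We check the local problems. For a row, first query its single-row tests, predicting negative. A mistake identifies its box, and hence the rest of these labels. If there is no mistake, the box is legal and so is determined by $w$. Then query its tests with known columns, again predicting negative. A mistake reveals $w$, and in either case all labels are then known. For a column, the first positive test with a known row reveals its type. A group of level 2 has only one test. So two mistakes always suffice.

Now choose a table uniformly at random. Give every column its number as type. Give each row the same number, together with the code of the row's entry. All single-row tests are negative, and the rows pose $t$ independent copies of the problem in Theorem 12. The cluster therefore costs at least $2th/9$.

Let $t$ be the largest power of 3 with $t+(t+1)^3(2t^t+1)\le n$, so that $h=\Theta(\lg\lg n)$. Taking $\lfloor n/(2t)\rfloor$ disjoint clusters gives at most $n^2$ instances and complexity $\Omega(nh)$. ■

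## 10 Conclusions and Open Problems

We have shown that randomized self-directed learning of semialgebraic relations is governed by problems with a bounded number of unknowns. For binary relations on a worst-case set of tests, the one-object costs add, up to $O(\log\log n)$ per object. For sparse linear classes, the reduction loses only a factor that depends on the sparsity. Thus sweeping algorithms like those of Goldman and Sloan remain useful when the coordinates they sweep are hidden.

Three questions remain. First, the class of Theorem 13 uses many tests on single objects. We do not know whether the error term in Theorem 6 can be reduced to $O(m+n)$ for a single relation, or even whether hidden points and boxes can be learned with $O(m+n)$ mistakes. Second, both reductions rely on the target being fixed before $S$ is drawn. Do they have deterministic counterparts? Third, for which nonlinear relations can the bound of Theorem 2 be achieved in polynomial time?

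## References

[1] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58, 1999.

[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[3] J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12, 2000.

[4] S. Beigi and L. Taghavi. Quantum speedup based on classical decision trees. *Quantum*, 4, 2020.

[5] S. Ben-David and N. Eiron. Self-directed learning and its relation to the VC-dimension and to teacher-directed learning. *Machine Learning*, 33, 1998.

[6] S. Ben-David, N. Eiron, and E. Kushilevitz. On self-directed learning. In *Conference on Computational Learning Theory*, 1995.

[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

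[8] P. Devulapalli and S. Hanneke. The dimension of self-directed learning. In *Algorithmic Learning Theory*, 2024. arXiv:2402.13400.

[9] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Self-directed linear classification. In *Conference on Learning Theory*, 2023. arXiv:2308.03142.

[10] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.

[11] S. A. Goldman, R. L. Rivest, and R. E. Schapire. Learning binary relations and total orders. *SIAM Journal on Computing*, 22, 1993.

[12] S. A. Goldman and R. H. Sloan. The power of self-directed learning. In *AAAI Spring Symposium on Training Issues in Incremental Learning*, 1993. Full version in *Machine Learning*, 14, 1994.

[13] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

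[14] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20, 1980.

[15] C. Kuhlmann. On teaching and learning intersection-closed concept classes. In *European Conference on Computational Learning Theory*, 1999.

[16] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[17] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[18] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. Preprint, 2026.

[19] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I*, 316, 1993.

[20] R. Smolensky. Well-known bound for the VC-dimension made easy. *Computational Complexity*, 6, 1997.

[21] G. Sokolov, M. Thiessen, M. Akhmejanova, F. Vitale, and F. Orabona. Self-directed learning of convex labelings on graphs. arXiv:2409.01428, 2024.

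[22] N. Srebro, N. Alon, and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. In *Advances in Neural Information Processing Systems*, 2004.
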